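\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PX}{\mathrm{P}_X}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}

\title{Individual Regret under Shared Rankings: Optimality and Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online best-of-$K$ selection, users who rank responses in the same order can pool their feedback even if they score responses differently. \citet{ma} show that, in aggregate, $s$ such users with $T$ rounds each learn as fast as one user with $sT$ rounds. We determine how much of this gain can be promised to each user. For Lipschitz rewards in dimension $d$ with anti-concentration exponent $\beta\le1$, the minimax per-round global regret of the worst-off user is, up to logarithmic factors,
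\[
T^{-1}+K^{-1/d}+\min\Big\{(s^{\beta/2}T)^{-\frac1{d+2-\beta}},\ (sT)^{-\frac{\beta}{2d}}\Big\}.
\]
Thus, for $s\le T^{d/\beta-1}$, a cluster of size $s$ multiplies an individual's effective horizon by only $s^{\beta/2}\le\sqrt s$, even if all the others work solely for her. We also determine the Pareto frontier between average and worst-user regret for all $s$, $T$ and $K$. One policy is optimal for both criteria when $s\le T^{d/\beta-1}$. In larger clusters, every policy with optimal average regret can be polynomially suboptimal for its worst-off user.
\end{abstract}

\section{Introduction}

A frozen language model can be personalized by drawing $K$ responses, showing one, and learning from the user's feedback. One user supplies little feedback, so it is natural to share data. Users have their own rating scales, however, and equality of reward functions is too much to ask.

\citet{ma} propose a weaker requirement: users form a cluster if they order the responses in the same way. For a known cluster of $s$ users with Lipschitz rewards and anti-concentration exponent $\beta$, and for $sK$ not too large, they prove that the minimax aggregate candidate-set regret is
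\begin{equation}\label{eq:ma}
(KsT)^{\frac{d+1-\beta}{d+2}}\wedge(sT)^{\frac{d+1-\beta}{d+2-\beta}}
\end{equation}
up to logarithmic factors. This is the rate of a single user with horizon $sT$. In aggregate, a shared ranking is as useful as a shared reward function.

A person who joins such a system cares about her own regret. \citet{ma} note that their pooled rule places more regret on users with stronger signals, whose guarantee may be weaker than that of learning alone. This could be a feature of one algorithm. In finite-armed bandits with identical rewards, the full gain from cooperation can be given to every agent \citep{blm}. We ask whether \eqref{eq:ma} can be strengthened in the same way, and we find that it cannot. Our contributions are as follows.
\begin{enumerate}[(a)]
\item Section~\ref{sec:ind} determines the minimax global regret of the worst-off user. It is polynomially larger in $s$ than the per-user share of \eqref{eq:ma} for large candidate sets, unless $d=\beta=1$. We also determine the minimax regret of any prescribed group of $k$ users.
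\item Section~\ref{sec:frontier} proves a second lower bound, on the harm done to an individual by exploration that serves the average.
\item One family of policies attains both bounds, which gives the whole Pareto frontier. In particular, optimal average global regret is always compatible with giving every user at least the single-user minimax guarantee.
\end{enumerate}
All proofs are in the appendices.

\medskip\noindent\textbf{Notation.} Put $D=d+2-\beta$, $\ell=\log(3sT)$ and $[s]=\{1,\dots,s\}$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d$, $\beta$ and the constants in our assumptions. A subscript $\log$ also hides powers of $\ell$. We write $\vee$ for maximum, $\wedge$ for minimum, and $B(x,r)$ for a closed Euclidean ball. All results hold for all $s,T\ge1$ and $K\ge2$.

\section{Individual Regret within a Cluster}\label{sec:ind}

Section~\ref{sec:set} gives the model, Section~\ref{sec:meth} describes the policy, and Section~\ref{sec:theory} states the upper and lower bounds.

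\subsection{Settings}\label{sec:set}

In each round $t\in[T]$, every user $i\in[s]$ receives $K$ fresh independent candidates from a distribution $\PX$ on $\cX\subset\mathbb R^d$. A joint policy $\pi$, which may be randomized and sees the past of all users, selects one candidate $X_{i,t}$ for each user. Given the selections, rewards are drawn independently. The reward of user $i$ at $x$ has a fixed law on $[0,1]$ with mean $f_i(x)$.

\begin{assumption}\label{a:mass}
The set $\cX$ is compact and connected, with diameter at most one, and $\underline c\,r^d\le\PX(B(x,r))\le\overline c\,r^d$ for all $x\in\cX$ and $r\in(0,1]$.
\end{assumption}

\begin{assumption}\label{a:ac}
Each $f_i$ is $L$-Lipschitz. For some $\beta\in(0,1]$ and $X\sim\PX$, each $f_i(X)$ falls in any interval of length $b$ with probability at most $C_{\rm AC}b^\beta$.
\end{assumption}

\begin{assumption}\label{a:rank}
The rank functions $U_i(x)=\PX\{f_i(X)\le f_i(x)\}$, $i\in[s]$, agree $\PX$-almost everywhere.
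\end{assumption}

Assumption~\ref{a:rank} says that all winner distances of \citet{ma} vanish. This is their known-cluster model, with stationary rewards and a connected domain. Let $\mathcal F$ be the class of all such instances. The policy is told $\cX$, $T$, $\beta$ and the constants. We take $L\ge1$, $C_{\rm AC}$, $\overline c$ and $1/\underline c$ to exceed a threshold depending only on $d$, so that $\mathcal F$ contains the examples of Appendix~\ref{app:lower}.

With $f_i^*=\max_\cX f_i$, the \emph{global regret} of user $i$ is
\[
R_i(\pi)=\E\sum_{t=1}^T\{f_i^*-f_i(X_{i,t})\}.
\]
Her \emph{candidate-set regret} $R_i^{\rm c}(\pi)$ replaces $f_i^*$ by the mean reward of her best candidate in round $t$. All candidates miss a given ball of radius $r$ centered in $\cX$ with probability at most $\exp(-\underline cKr^d)$, so
\begin{equation}\label{eq:gen}
0\le R_i(\pi)-R_i^{\rm c}(\pi)\lesssim TK^{-1/d}.
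\end{equation}
We study the average and worst-user regret per round,
\[
\mathsf A(\pi)=\sup_{\mathcal F}\frac1{sT}\sum_{i=1}^sR_i(\pi),\qquad
\mathsf W(\pi)=\sup_{\mathcal F}\frac1T\max_{i\in[s]}R_i(\pi).
\]

The rates are expressed through $\varepsilon_0=T^{-1}+K^{-1/d}$ and, for $k\in[s]$ and $a>0$,
\[
\rho_k=\big(k^{1-\beta/2}s^{\beta/2}T\big)^{-1/D}\wedge(sT)^{-\beta/(2d)},\qquad
\Gamma(a)=\frac{a^{-D}}{sT}\big(T^{-1/2}\wedge a^{\beta/d}\big).
\]
Both $\rho_k$ and $\Gamma$ are nonincreasing. Since $2\le D\le2d/\beta$, we have $\rho_s=(sT)^{-1/D}$, which is the second term of \eqref{eq:ma} divided by $sT$. Finally, put $\theta_k(h)=(h\sqrt{k/s})\vee h^{d/\beta}$. Then $h=\rho_k$ solves
\begin{equation}\label{eq:balance}
h^{-d}\theta_k(h)^{\beta-2}=sT,
\end{equation}
because the left side equals $\{(s/k)^{1-\beta/2}h^{-D}\}\wedge h^{-2d/\beta}$.

\subsection{Methodology}\label{sec:meth}

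The policy $\pi_a$ takes a target $a\ge\varepsilon_0\vee\rho_s$ for the average regret. Below, $C_0,\dots,C_4$ are large constants, chosen in this order. Let $\eta=T^{-1}\vee C_0(\ell/K)^{1/d}$ and replace $a$ by $a\vee\ell^3\eta$, which changes it by at most a polylogarithmic factor. If now $a\ge1$, any policy will do, so assume $a<1$.

Partition $\cX$ into the Voronoi cells of a maximal $\eta/2$-separated set. Each cell has diameter at most $\eta$ and mass of order $\eta^d$. To \emph{play} a cell is to select the first candidate in it, or any candidate if there is none. The policy maintains an \emph{incumbent} cell $Z$, initially arbitrary. A user plays $Z$ whenever she has no other instruction.

\subsubsection{Elimination with Vetoes}

The subroutine $\textsc{Refine}(S,h,\delta,b)$ takes a set $S$ of $m$ explorers, a spatial scale $h$, an accuracy $\delta\in[h^{d/\beta},1)$ and a loss budget $b$. Put
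\[
\delta_j=2^{-j},\quad J=\lceil\log_2(1/\delta)\rceil,\quad M_j=\lceil C_2\ell h^{-d}\delta_j^\beta\rceil,\quad n_j=\Big\lceil\frac{C_3\ell M_{j-1}}{m\delta_j^2}\Big\rceil.
\]
Let $G_0=S$. Let $\cA_0$ consist of $Z$ and $\lceil C_1\ell h^{-d}\rceil$ cells drawn independently and uniformly. Phase $j=1,\dots,J$ has five steps.
\begin{enumerate}
\item \emph{Trial.} Each user in $G_{j-1}$ plays up to $n_j$ pairs, each consisting of $Z$ and a uniform cell of $\cA_{j-1}$. She withdraws from the call if, after some pair, her total reward from the first members exceeds that from the second members by more than $b$. Let $G_j$ be the users who remain.
\item \emph{Estimation.} Each user in $G_j$ plays $n_j$ fresh uniform cells of $\cA_{j-1}$. For $H\subseteq G_j$, let $\widehat\mu_H(Q)$ be the total reward that $H$ collects from cell $Q$ in this step, multiplied by $|\cA_{j-1}|/(|H|n_j)$ and truncated at one.
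\item \emph{Veto.} Say that $Q'$ vetoes $Q$ if $\widehat\mu_{\{i\}}(Q')-\widehat\mu_{\{i\}}(Q)>2\sqrt m\,\delta_j+2L\eta$ for some $i\in G_j$. Delete all vetoed cells. If $Z$ is vetoed, follow a chain of vetoes to an undeleted cell and make it the incumbent.
\item \emph{Pooled elimination.} Let $Q^+$ maximize $\widehat\mu_{G_j}$ over the remaining cells. Delete every $Q$ with $\widehat\mu_{G_j}(Q)<\widehat\mu_{G_j}(Q^+)-2\delta_j$. If $Z$ is deleted, make $Q^+$ the incumbent.
\item \emph{Truncation.} If more than $M_j$ cells remain, keep any $M_j$ of them that include $Z$. Call the resulting set $\cA_j$.
\end{enumerate}
The call is abandoned if $|G_j|<m/2$ or if the vetoes contain a cycle.

Steps 2 and 4 are successive elimination \citep{edmm}, and Step 1 is in the spirit of conservative bandits \citep{wsls}. Step 3 uses the shared ranking: a clear preference of one user settles the comparison for everybody.

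\subsubsection{Schedule}

Let $E$ be the largest integer with $2^Ea<1$. The policy runs epochs $e=E,E-1,\dots,0$, each with two parts.

\paragraph{Protection.} If $h=2^e(a\vee\rho_1)<1$, call $\textsc{Refine}([s],h,\theta_1(h),\infty)$.

\paragraph{Lottery.} Put
\[
\alpha=2^ea,\quad\nu=(2^{-e}T)\wedge\alpha^{-2},\quad m=s\wedge\lceil\alpha^{-D}/\nu\rceil,\quad n=\alpha^{-D}/m,\quad b=C_4\ell^6(n\alpha+\sqrt n).
\]
Draw a uniformly random set $S$ of $m$ users. Call $\textsc{Refine}(S,h,\alpha,b)$ for $h=\alpha,2\alpha,4\alpha,\dots$ as long as $h\le\alpha^{\beta/d}$.

\medskip
After epoch $0$, everyone plays the incumbent. The policy stops at round $T$ even if the schedule is unfinished.

\subsection{Theoretical Results}\label{sec:theory}

\begin{theorem}[Regret upper bound]\label{thm:up}
For every $a\ge\varepsilon_0\vee\rho_s$,
\[
\mathsf A(\pi_a)\lesssim_{\log}a\qquad\text{and}\qquad\mathsf W(\pi_a)\lesssim_{\log}a+\rho_1+\Gamma(a).
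\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:low}
Fix a set $I$ of $k$ users. Every policy $\pi$, including one designed for $I$, satisfies
\[
\sup_{\mathcal F}\frac1{kT}\sum_{i\in I}R_i(\pi)\gtrsim\varepsilon_0+\rho_k.
\]
If $K\ge C\theta_k(\rho_k)^{-\beta}$ for a large constant $C$, then also $\sup_{\mathcal F}(kT)^{-1}\sum_{i\in I}R_i^{\rm c}(\pi)\gtrsim\rho_k$.
\end{theorem}

\begin{corollary}[Minimax individual regret]\label{cor:ind}
We have $\inf_\pi\mathsf A(\pi)\asymp_{\log}\varepsilon_0+(sT)^{-1/D}$, whereas
\[
\inf_\pi\mathsf W(\pi)\asymp_{\log}\varepsilon_0+\rho_1,\qquad
\rho_1=\begin{cases}(s^{\beta/2}T)^{-1/D},&s\le T^{d/\beta-1},\\ (sT)^{-\beta/(2d)},&s\ge T^{d/\beta-1}.\end{cases}
\]
\end{corollary}

The lower bound is also sharp for groups of intermediate size.

\begin{proposition}\label{prop:k}
For every prescribed set $I$ of $k$ users, some policy satisfies $\sup_{\mathcal F}(kT)^{-1}\sum_{i\in I}R_i\lesssim_{\log}\varepsilon_0+\rho_k$.
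\end{proposition}

To see where $s^{\beta/2}$ comes from, hide a bump of width $h$ on a nearly flat plateau. Give it height $h$ for one user and $h/\sqrt s$ for all the others. The ranking is shared, but the others together learn no faster than she does. Anti-concentration allows a plateau of mass $(h/\sqrt s)^\beta$, which offers $(h/\sqrt s)^\beta h^{-d}$ hiding places. Each takes about $h^{-2}$ rounds to inspect, and equating the total to $T$ gives the first rate. The second rate takes over when the plateau is as small as one bump. All users in this example have the same noise model and the same regularity constants, and their rewards coincide away from the bump.

For $k=s$, the candidate-set statement of Theorem~\ref{thm:low} recovers the saturated lower bound of \citet{ma}, with the same threshold $K\asymp(sT)^{\beta/D}$. For $k=1$ it shows that their upper bound has no per-user version. This failure occurs inside their range $sK\lesssim T^{(d+1-\beta)/(d+1)}$. Indeed, unless $d=\beta=1$ we have $\beta/D<(d+1-\beta)/(d+1)$, so both conditions on $K$ can be met when $s$ is a small power of $T$.

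We now compare with other work. \citet{blm} obtain individual regret $\sqrt{NT/s}$ with $N$ arms and identical rewards, up to logarithmic factors and additive terms. \citet{bg} minimize the largest regret over groups that have access to different arms. Here all users have the same access, and the loss comes from their unknown rating scales. \citet{cmj} also separate orders from scales, for a single learner who is given the list of possible orders. In transfer learning for classification, \citet{cw} study a source that agrees with the target in sign but differs in signal strength. Lemma~\ref{lem:str}(b) is an analogue of their relative signal condition, which here follows from the assumptions.

\section{Average versus Worst-User Regret}\label{sec:frontier}

Theorem~\ref{thm:up} charges the worst-off user an extra $\Gamma(a)$ for bringing the average down to $a$. No policy avoids this charge.

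\begin{theorem}[Trade-off lower bound]\label{thm:trade}
Every policy satisfies $\mathsf W(\pi)\gtrsim\Gamma(\mathsf A(\pi))/\sqrt{\log(eT)}$.
\end{theorem}

\begin{corollary}[Pareto frontier]\label{cor:front}
Let $\varepsilon_0\vee\rho_s\le a\le\varepsilon_0\vee\rho_1$. Among policies with $\mathsf A(\pi)\lesssim_{\log}a$, the smallest worst-user regret is $\varepsilon_0+\rho_1+\Gamma(a)$, up to logarithmic factors.
\end{corollary}

There are two regimes in the cluster size.
\begin{itemize}
\item \textbf{Moderate $s$.} If $s\le T^{d/\beta-1}$, then $\Gamma(a)\le T^{-1/2}\le\rho_1$ for all $a\ge\rho_s$. The policy with $a=\varepsilon_0\vee\rho_s$ is optimal for both criteria.
\item \textbf{Large $s$.} If $s>T^{d/\beta-1}$ and $\rho_s\gtrsim\varepsilon_0$, optimal average regret forces worst-user regret $T^{-1/2}\wedge(sT)^{-\beta/(dD)}$. This exceeds $\rho_1$ unless $d=\beta=1$.
\end{itemize}
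For example, let $d=2$, $\beta=1$, $s=T^2$ and $K\ge T^2$. Cumulative regret $T^{1/4}$ can be guaranteed to every user, and polylogarithmic cumulative regret can be guaranteed on average. Any policy with the second guarantee makes some user, in some instance, lose $T^{1/2}$ up to logarithms. The frontier between average and worst-user cumulative regret is $(T^x,T^{1/2-3x})$ for $0\le x\le1/12$.

The conflict arises because the average can be optimized only by continuing to search a plateau for small bumps. One user may dislike that plateau by a margin of $T^{-1/2}$. She cannot detect this from her own feedback, and the others' feedback does not reveal it. In both regimes, the choice $a=\varepsilon_0\vee\rho_s$ gives $\mathsf W(\pi_a)\lesssim_{\log}\varepsilon_0+T^{-1/D}$, which is the single-user minimax rate.

\citet{rsvw} and \citet{bf} showed that exploration can burden some groups more than others when groups face different actions. The latter prove that asymptotically regret-optimal policies must be unfair. Corollary~\ref{cor:front} is a finite-horizon minimax counterpart for users who face the same actions and agree on their order.

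These conclusions also hold for the candidate-set regret once $K\ge C(sT)^{d/D}$. By Theorem~\ref{thm:low}, every policy has $\mathsf W(\pi)\ge\mathsf A(\pi)\gtrsim\rho_s$. By \eqref{eq:gen}, replacing $R_i$ with $R_i^{\rm c}$ then changes each criterion by at most a factor of two.

\section{Conclusion and Discussion}

A shared ranking gives a cluster the full benefit of pooling on average, but it guarantees each member much less. We have determined, up to logarithmic factors, all pairs of average and worst-user global regret that can be attained together.

Some questions remain. For small $K$ we have not determined the individual candidate-set regret, because our upper bound absorbs the generation gap $K^{-1/d}$. Our policy uses $\beta$, which the nearest-neighbor rule of \citet{ma} does not need. Finally, our guarantees are in expectation. As \citet{bsm} point out, choosing explorers at random can hide a large realized loss, and a high-probability criterion may have a different frontier.

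\appendix

\section{Proofs of the Upper Bounds}\label{app:upper}

For a cell $Q$, let $\mu_i(Q)=\E[f_i(X)\mid X\in Q]$ and let $g_i(Q)=f_i^*-\mu_i(Q)$ be its \emph{gap}. A set of users in the subscript denotes an average over that set, and $\bar g=g_{[s]}$. For a set $\cA$ of cells, $g_i(\cA)$ is the average of $g_i$ over $\cA$. Write $Q\prec Q'$ if $\sup_Qf_i<\inf_{Q'}f_i$ for some $i$, and put
\[
\cN(Q',\delta)=\big\{Q\prec Q':\ \min_i\{g_i(Q)-g_i(Q')\}\le\delta\big\}.
\]

\subsection{Consequences of a Shared Ranking}

\begin{lemma}\label{lem:str}
\begin{enumerate}[(a)]
\item If $f_i(x)<f_i(y)$, then $f_{i'}(x)\le f_{i'}(y)$ for all $i'$. All the $f_i$ have a common maximizer $x^*$.
\item For every cell $Q$ and nonempty $G\subseteq[s]$, $\max_ig_i(Q)\lesssim g_G(Q)^{\beta/d}$.
\item If $Q\prec Q'$, then $g_i(Q)\ge g_i(Q')$ for all $i$, strictly for some $i$. Otherwise $g_i(Q)\le g_i(Q')+2L\eta$ for all $i$.
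\item The cells of $\cN(Q',\delta)$ have total mass at most $2C_{\rm AC}\delta^\beta$. Each of them satisfies $g_i(Q)\le g_i(Q')+2L\eta+C\delta^{\beta/d}$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Assumption~\ref{a:ac}, $U_i$ is continuous and $U_i(X)$ is uniform on $[0,1]$. As $\PX$ has full support, all the $U_i$ equal one function $U$. Suppose $f_i(x)<f_i(y)$ and $f_{i'}(x)>f_{i'}(y)$. Both inequalities hold on a neighborhood of $x$, where they force $U=U(y)$. This contradicts uniformity. A maximizer of $\sum_if_i$ therefore maximizes every $f_i$.

(b) Suppose $\gamma=f_i^*-f_i(x)>0$. On $\cX\cap B(x^*,\gamma/(2L))$ we have $f_i>f_i(x)$, so $f_{i'}$ takes values in $[f_{i'}(x),f_{i'}^*]$. Hence $\underline c(\gamma/2L)^d\le C_{\rm AC}\{f_{i'}^*-f_{i'}(x)\}^\beta$, that is, $\gamma^{d/\beta}\lesssim f_{i'}^*-f_{i'}(x)$. Average over $x\in Q$ and $i'\in G$, and apply Jensen's inequality.

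(c) This follows from (a), since each $f_i$ varies by at most $L\eta$ on a cell.

(d) Let $u_0=\inf_{Q'}U$. Take $Q\in\cN(Q',\delta)$ and a user $i'$ with $g_{i'}(Q)-g_{i'}(Q')\le\delta$. For $x\in Q$ and $x'\in Q'$,
\[
0\le u_0-U(x)\le U(x')-U(x)\le C_{\rm AC}\{f_{i'}(x')-f_{i'}(x)\}^\beta.
\]
By Jensen's inequality, the mean of $u_0-U$ on $Q$ is at most $C_{\rm AC}\delta^\beta$. Since $U(X)$ is uniform, its mean on any subset of $\{U\le u_0\}$ of mass $p$ is at least $p/2$. This proves the first claim.

For the second, suppose $\gamma=\inf_{Q'}f_i-\sup_Qf_i>0$. By connectedness, $f_i$ takes the value midway between these two numbers at some $y\in\cX$. On $\cX\cap B(y,\gamma/(4L))$ it stays strictly between them. By (a), $f_{i'}$ maps this set into $[\sup_Qf_{i'},\inf_{Q'}f_{i'}]$, an interval of length at most $\delta$. Hence $\gamma^d\lesssim\delta^\beta$. In all cases $g_i(Q)-g_i(Q')\le\gamma+2L\eta$.
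\end{proof}

\subsection{Analysis of One Call}

Since $a\ge1/T$, there are $O(\ell)$ epochs, $O(\ell)$ calls per epoch and $O(\ell)$ phases per call. There are $O(T^d)$ cells. Every call has $h\ge a\ge\ell^3\eta$ and $|\cA_j|\le M_j$ for $0\le j\le J$.

A requested cell contains no candidate with probability at most $\exp(-cK\eta^d)\le(3sT)^{-3}$. At a cost of $O(1)$ in each $R_i$, we may therefore assume that playing $Q$ always yields a draw from $\PX(\cdot\mid Q)$. For the analysis, we let the schedule run to completion even beyond round $T$. With probability at least $1-1/T$, the following hold throughout the schedule.
\begin{enumerate}[(E1)]
\item Each $\cA_0$ contains a cell that meets $B(x^*,h)$.
\item For all cells $Q'$ and $j\le J$, $|\cA_0\cap\cN(Q',4\delta_j)|<M_j$.
\item Every estimate used satisfies $|\widehat\mu_H(Q)-\mu_H(Q)|\le\delta_j\sqrt{m/(2|H|)}$.
\item After $n'$ pairs of a trial, the reward difference observed by user $i$ is within $C\sqrt{\ell n_j}$ of $n'\{g_i(\cA_{j-1})-g_i(Z)\}$.
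\item For each lottery set $S$ and all cells $Q$, $|g_S(Q)-\bar g(Q)|\le\bar g(Q)/2+C\ell\max_ig_i(Q)/m$.
\end{enumerate}
Indeed, a uniform cell belongs to a given family with probability comparable to the family's mass. This gives (E1). Together with Lemma~\ref{lem:str}(d), the bound $h^{-d}\delta_j^\beta\ge1/2$ and Chernoff's inequality, it gives (E2). Before truncation, $\widehat\mu_H(Q)$ is an unbiased average of $|H|n_j$ conditionally independent terms, each with size and variance at most $M_{j-1}$. Bernstein's inequality bounds the error after truncation by $1\wedge C(\sqrt y+y)\lesssim\sqrt y$, where $y=\ell M_{j-1}/(|H|n_j)$. This gives (E3). The maximal form of Hoeffding's inequality gives (E4). Bernstein's inequality also holds for sampling without replacement \citep[Theorem~4]{hoeff}, which gives (E5). Each failure probability can be made smaller than any fixed power of $1/(3sT)$, so a union bound applies. We work on this event from now on.

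\begin{lemma}\label{lem:call}
In any call, as long as $|G_j|\ge m/2$, the vetoes contain no cycle and the following hold.
\begin{enumerate}[(a)]
\item Each phase increases each $g_i(Z)$ by at most $2L\eta$.
\item For $Q,Q'\in\cA_j$ and $i\in G_j$,
\[
g_{G_j}(Q)\le g_{G_j}(Q')+4\delta_j,\qquad g_i(Q)\le g_i(Q')+4\sqrt m\,\delta_j+2L\eta.
\]
\item Some $Q_j^*\in\cA_j$ has $\max_{i\in[s]}g_i(Q_j^*)\le L(h+\eta)+4L\eta j\lesssim h$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j=0$, (b) is trivial and (c) follows from (E1). Let $j\ge1$. If $Q'$ vetoes $Q$, then (E3) gives $\mu_i(Q')-\mu_i(Q)>2L\eta$ for some $i$, so $Q\prec Q'$. By Lemma~\ref{lem:str}(c), there is no cycle, and following vetoes increases nobody's gap. If Step 4 deletes $Q$, then $g_{G_j}(Q^+)<g_{G_j}(Q)$, so $Q^+\not\prec Q$. Passing from $Q$ to $Q^+$ thus costs each user at most $2L\eta$. This proves (a).

Any two survivors of Step 4 have pooled estimates within $2\delta_j$ of each other, and neither vetoes the other. By (E3), the inequalities in (b) hold for all these survivors.

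Applying the first paragraph to $Q_{j-1}^*$ gives a survivor $Q'$ of Step 4 whose gaps exceed those of $Q_{j-1}^*$ by at most $2L\eta$. If $Q'\in\cA_j$, we are done. Otherwise $|\cA_j|=M_j$, and every $Q\in\cA_j$ with $Q\prec Q'$ lies in $\cN(Q',4\delta_j)$. By (E2), some $Q\in\cA_j$ has $Q\not\prec Q'$, and we take it as $Q_j^*$.
\end{proof}

By (a), each $g_i(Z)$ increases by only $O(\ell^3\eta)=O(a)$ over the whole schedule. Every bound on the incumbent proved below therefore persists, up to an additive $O(a)$.

Define the nominal length of a call by $\tau=h^{-d}\delta^{\beta-2}/m$. Since $\delta_j\ge\delta/2$ and $\beta\le1$, every phase with $n_j\ge2$ satisfies
\begin{equation}\label{eq:len}
n_j\delta_j^\gamma\lesssim\ell^2\tau\delta^\gamma\qquad\text{for all }\gamma\in[0,1].
\end{equation}
Phases with $n_j=1$ take $O(\ell^3)=O(Ta)$ rounds in total, so we ignore their regret.

We charge each play its conditional expected loss, which is $g_i(Z)$ or $g_i(\cA_{j-1})$. We split this into the \emph{baseline} $g_i(Z)$ and the remaining \emph{excess}. A user makes at most $2n_j$ plays with nonzero excess in phase $j$.

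\subsection{Protection Calls}\label{app:prot}

Here nobody withdraws and $\delta=\theta_1(h)$. The left side of \eqref{eq:balance}, multiplied by $h^2$, is nonincreasing in $h$. Hence $\tau\le T(\rho_1/h)^2$. The quantity $\tau\delta=h^{-d}\theta_1(h)^{\beta-1}/s$ is also nonincreasing, so $\tau\delta\le T\theta_1(\rho_1)$. Moreover, $\rho_1^{-d}\theta_1(\rho_1)^{\beta-2}=\rho_s^{-d}\rho_s^{\beta-2}$ and $\rho_1\ge\rho_s$ give $\theta_1(\rho_1)\le\rho_s\le a$. In summary,
\begin{equation}\label{eq:tau}
\tau\le2^{-e}T,\qquad\tau h\le T\rho_1,\qquad\tau\delta\le Ta.
\end{equation}

Compare $Q\in\cA_j$ with $Q_j^*$. By Lemma~\ref{lem:call}(b), either $Q\not\prec Q_j^*$ or $Q\in\cN(Q_j^*,4\delta_j)$. Lemma~\ref{lem:str}(c,d) and the second inequality of Lemma~\ref{lem:call}(b) give
\begin{equation}\label{eq:prot}
\max_ig_i(Q)\lesssim h+\min\{\sqrt s\,\delta_j,\ \delta_j^{\beta/d}\}.
\end{equation}
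The choice of $\delta$ ensures $\min\{\sqrt s\,\delta,\delta^{\beta/d}\}=h$. Taking $j=J$ shows that, from the end of epoch $e$ on,
\begin{equation}\label{eq:worst}
\max_ig_i(Z)\lesssim2^e(a\vee\rho_1).
\end{equation}
This is trivially true if the call is skipped. By \eqref{eq:len}--\eqref{eq:prot}, each user's excess in the call is $\lesssim_{\log}\tau h\le T\rho_1$. By Lemma~\ref{lem:call}(b) with $Q'=Z$, the average excess is $\lesssim_{\log}\tau\delta\le Ta$.

\subsection{Lottery Calls}

We have $\nu\ge1$, $\alpha^{-D}/\nu\ge\alpha^{\beta-d}\ge1$ and $\alpha^{-D}/s\le2^{-e}T$. It follows that
\begin{equation}\label{eq:n}
\nu/2\le n\le2^{-e}T,\qquad\tau=n(\alpha/h)^d\le n\alpha/h.
\end{equation}
If $m<s$, then $1/m\le\alpha^{d-\beta}\le\alpha^{1-\beta/d}$. With $u=g_S(Q)\wedge\bar g(Q)$, Lemma~\ref{lem:str}(b) gives $\max_ig_i(Q)/m\lesssim u^{\beta/d}\alpha^{1-\beta/d}\le u+\alpha$. Hence, by (E5), or trivially if $m=s$,
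\begin{equation}\label{eq:rep}
g_S(Q)\lesssim\ell\{\bar g(Q)+\alpha\},\qquad\bar g(Q)\lesssim\ell\{g_S(Q)+\alpha\}.
\end{equation}

We prove by downward induction on $e$ that, from the end of epoch $e$ on,
\begin{equation}\label{eq:avg}
\bar g(Z)\le C_*\ell^22^ea,
\end{equation}
where $C_*\ge1$ does not depend on $C_4$. The bound with $e=E+1$ holds from the start, since $2^{E+1}a\ge1$. Assume it for $e+1$.

\paragraph{Few users withdraw.} By \eqref{eq:rep}, $g_S(Z)\lesssim C_*\ell^3\alpha$ during epoch $e$. Suppose $|G_{j-1}|\ge m/2$ in some lottery call. Lemma~\ref{lem:call}(b) with $Q'=Z$ gives, for $Q\in\cA_{j-1}$,
\begin{equation}\label{eq:sum}
\sum_{i\in G_{j-1}}g_i(Q)\le m\{g_S(Z)+8\delta_j\}\lesssim C_*\ell^3m\delta_j.
\end{equation}
Since $b\ge2$, a withdrawal requires $n_j\ge2$. Then $n_j\lesssim\ell^2n$, and the error in (E4) is at most $b/2$. A user who withdraws therefore has $n_jg_i(\cA_{j-1})\ge b/2$. By \eqref{eq:len}, \eqref{eq:n} and \eqref{eq:sum}, the number of such users in phase $j$ is
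\[
\lesssim C_*\ell^5m\tau\alpha/b\le\frac{C_*}{C_4\ell}\cdot\frac{m\alpha}h.
\]
For large $C_4$, induction on $j$ shows that at most $m\alpha/(2h)\le m/2$ users withdraw during the call. In particular, the call is never abandoned.

\paragraph{The incumbent improves.} Consider the end of the call with scale $h$. If $Z\not\prec Q_J^*$, all gaps of $Z$ are $O(h)$. Otherwise the differences $g_i(Z)-g_i(Q_J^*)$ are nonnegative and average at most $4\alpha$ over $G_J$. At most $4m\alpha/h$ users in $G_J$ then have a difference above $h$. Adding those who withdrew, we obtain in both cases
\[
|\{i\in S:g_i(Z)>Ch\}|\le5m\alpha/h.
\]
After the first call, which has $h=\alpha$, we also have $g_{G_J}(Z)\lesssim\alpha$. Lemma~\ref{lem:str}(b) then gives $\max_ig_i(Z)\lesssim\alpha^{\beta/d}$. All these bounds persist. Summing over the dyadic $h\in[\alpha,\alpha^{\beta/d}]$ gives $g_S(Z)\lesssim\ell\alpha$ from the end of the epoch on, with a constant free of $C_*$ and $C_4$. Now \eqref{eq:rep} yields \eqref{eq:avg}.

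\paragraph{Cost of exploration.} By \eqref{eq:len} and \eqref{eq:sum}, the total excess of all users in a call is $\lesssim_{\log}mn\alpha=\alpha^{1-D}\le sTa$.

For a single explorer there are two bounds. First, her observed difference in a trial never exceeds $b+1$. By (E4), her excess in the trial is at most $2b$. If she stays, her excess in the estimation step equals that in the trial. Second, \eqref{eq:sum} and Lemma~\ref{lem:str}(b) give $g_i(\cA_{j-1})\lesssim_{\log}\delta_j^{\beta/d}$, so \eqref{eq:len} bounds her excess by $n\alpha^{\beta/d}$ up to logarithms.

A given user is drawn with probability $m/s$, and $n^{-1/2}\lesssim\alpha+2^{e/2}T^{-1/2}$ by \eqref{eq:n}. Up to logarithms, her expected excess is therefore at most
\[
\frac ms\min\{n\alpha+\sqrt n,\ n\alpha^{\beta/d}\}
\lesssim\frac{\alpha^{-D}}s\Big(\alpha+\min\{2^{e/2}T^{-1/2},\ \alpha^{\beta/d}\}\Big)\le Ta+T\Gamma(a).
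\]
The last step uses $\alpha=2^ea$, $D\ge2$ and $a\ge\rho_s$.

\subsection{Proofs of Theorem~\ref{thm:up} and Proposition~\ref{prop:k}}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Failure of (E1)--(E5) contributes at most one to each $R_i$. Charges are nonnegative, so it suffices to sum them over the complete schedule and $T$ further rounds. By \eqref{eq:len}, \eqref{eq:tau} and \eqref{eq:n}, epoch $e$ lasts $\lesssim_{\log}2^{-e}T$ rounds. During it, \eqref{eq:worst} and \eqref{eq:avg} hold with $e+1$ in place of $e$. After the schedule they hold with $e=0$. The baseline therefore totals $\lesssim_{\log}T(a\vee\rho_1)$ for each user and $\lesssim_{\log}Ta$ on average. Adding the excesses of the $O(\ell^2)$ calls proves the theorem for the enlarged $a$. As $\Gamma$ is nonincreasing, it holds for the original $a$ as well.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:k}]
Take $a=\varepsilon_0\vee\rho_k$, omit the lottery calls, and use $\rho_k,\theta_k$ in place of $\rho_1,\theta_1$. Base vetoes on $\widehat\mu_I$ alone, with threshold $2\sqrt{s/k}\,\delta_j+2L\eta$. By (E3), a veto still implies $Q\prec Q'$. Lemma~\ref{lem:call} holds with the second inequality in (b) replaced by $g_I(Q)\le g_I(Q')+4\sqrt{s/k}\,\delta_j+2L\eta$. Thus \eqref{eq:prot} becomes $g_I(Q)\lesssim h+\min\{\sqrt{s/k}\,\delta_j,\delta_j^{\beta/d}\}$, and this minimum equals $h$ at accuracy $\theta_k(h)$. Also $\tau\le T(\rho_k/h)^2$ by \eqref{eq:balance}. The same summation bounds the baseline and the excess, averaged over $I$, by $Ta$ up to logarithms.
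\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Construction}

We build on the hidden-bump construction for continuum-armed bandits \citep{klein}. Let $\PX$ be uniform on $[0,1]^d$ and let $\|\cdot\|$ be the sup norm. Rescaling to diameter one changes constants only. All rewards are Bernoulli with means in $[1/8,3/4]$, where the Kullback--Leibler divergence between means $p$ and $p'$ is at most $C(p-p')^2$.

Fix $0<\delta\le h$ and $4h\le w\le1$. Define
\[
f_0(x)=\tfrac12-\tfrac14\psi(\|x\|),\qquad\psi(t)=\begin{cases}\delta t/w,&t\le w,\\ \delta+t-w,&t\ge w.\end{cases}
\]
Place $N\ge(w/4h)^d$ disjoint half-open cubes $Q$ of side $h$ in $[w/2,w]^d$. On the cube with center $c_Q$, let $t_Q(x)=1-4\|x-c_Q\|/h$. Given $\omega\in\{0,1\}^N$, call $Q$ \emph{active} if $\omega_Q=1$, and set
\[
f_\omega=\begin{cases}f_0\vee(\tfrac12+\tfrac\delta4t_Q)&\text{on an active cube }Q,\\ f_0&\text{elsewhere,}\end{cases}
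\qquad\phi(u)=u+(h/\delta-1)(u-\tfrac12)_+.
\]

The function $f_\omega$ is continuous, because $\frac12+\frac\delta4t_Q=\frac12-\frac\delta4\le f_0$ on the boundary of $Q$. Where $f_\omega>\frac12$ we have $\phi\circ f_\omega=\frac12+\frac h4t_Q$, and elsewhere $\phi\circ f_\omega=f_\omega$. Both functions are therefore $1$-Lipschitz with values in $[1/4,3/4]$. They induce the same ranking, since $\phi$ is strictly increasing. They differ from $f_0$ only on active cubes, by at most $\delta$ and $h$ respectively.

Next we check anti-concentration. The sup norm of a uniform point of $[0,1]^d$ has density at most $d$. Consider separately the region outside $[0,w]^d$, the function $f_0$ on $[0,w]^d$, and the tents. For an interval of length $b$, the probability that $f_\omega(X)$ falls in it is at most
\[
4db+2w^d\min\{1,4db/\delta\}\le4d\,(1+2w^d\delta^{-\beta})\,b^\beta.
\]
The same bound holds for $\phi\circ f_\omega$, because $\phi$ has slope at least one. In both applications below, $w^d\delta^{-\beta}$ is bounded in terms of $d$ alone.

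\subsection{Proof of Theorem~\ref{thm:low}}

Write $\rho=\rho_k$, $\theta=\theta_k(\rho)\le\rho$ and $V=\theta^\beta\rho^{-d}$. By \eqref{eq:balance} and the definition of $\theta_k$,
\[
V=sT\theta^2\ge1\vee kT\rho^2.
\]
Take $w=\theta^{\beta/d}$, $h=\epsilon\rho$ and $\delta=\epsilon\theta$, where $\epsilon\le1/8$ will depend only on $d$. Then $N\ge(4\epsilon)^{-d}V$.

Assume first that $K\ge\epsilon^{-d}\theta^{-\beta}$. Put $\kappa=1\wedge Kh^d$, so that $N\kappa\ge(4\epsilon)^{-d}$. Make the cubes active independently, each with probability $q=1/(N\kappa)\le1/2$. Give the users in $I$ the reward $\phi\circ f_\omega$, and give the others $f_\omega$.

\paragraph{A good candidate is often available.} The \emph{core} $\{t_Q\ge1/2\}$ of a cube has volume $v=(h/4)^d$. A candidate set meets it with probability $p=1-(1-v)^K\in[4^{-d}\kappa/2,\kappa]$. It meets two given cores with probability $1-2(1-v)^K+(1-2v)^K\le p^2$. Let $\lambda=Nqp\in[4^{-d}/2,1]$. By Bonferroni's inequality, a candidate set meets an active core with probability at least $\lambda-\lambda^2/2\ge4^{-d-1}$.

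\paragraph{Active cubes are rarely selected.} Let $p_{i,t}(Q)$ be the probability that $X_{i,t}\in Q$, given the history before round $t$. It is a function of that history which does not depend on $\omega$. It is at most $\kappa$, since some candidate must lie in $Q$. Hence
\[
H_Q=\frac1{kT\kappa}\sum_{i\in I}\sum_{t=1}^Tp_{i,t}(Q)\in[0,1],\qquad\sum_QH_Q\le\frac1\kappa.
\]
Let $\mathbb P_{Q,0}$ and $\mathbb P_{Q,1}$ be the laws of the history given $\omega_Q=0$ and $\omega_Q=1$. Since $q\le1/2$, we have $\E_{Q,0}Y\le2\E Y$ for every $Y\ge0$. Let $n_Q$ count all selections in $Q$, and let $n_Q^I$ count those by users in $I$. Convexity and the chain rule for the divergence give
\[
\sum_Q\mathrm{KL}(\mathbb P_{Q,0}\,\|\,\mathbb P_{Q,1})\lesssim\sum_Q\E_{Q,0}[h^2n_Q^I+\delta^2n_Q]\le2(kTh^2+sT\delta^2)\le4\epsilon^2V.
\]
The expected fraction of the selections of $I$ that fall in active cubes is $\sum_Qq\kappa\,\E_{Q,1}H_Q$. By Pinsker's and Jensen's inequalities, it satisfies
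\[
\frac1N\sum_Q\E_{Q,1}H_Q\le\frac2{N\kappa}+C\sqrt{\epsilon^2V/N}\le C'\epsilon,
\]
with $C'$ an absolute constant.

\paragraph{Conclusion.} Suppose a user in $I$ has a candidate in an active core and selects a point outside all active cubes. She then loses at least $h/8$ against that candidate. For small $\epsilon$, averaging over $\omega$ gives
\[
\frac1{kT}\sum_{i\in I}\E_\omega R_i^{\rm c}\ge\frac h8(4^{-d-1}-C'\epsilon)\gtrsim\rho_k.
\]
This proves the statement on candidate-set regret. A policy for a smaller $K$ can be run with a larger $K$ by ignoring the extra candidates, and its global regret does not change. The bound $\rho_k$ on global regret therefore holds for every $K$.

It remains to obtain $\varepsilon_0$. If all users have reward $\frac12-\frac14\|x\|$, then with probability at least $1/2$ no candidate has $\|x\|\le(2K)^{-1/d}$. This gives the term $K^{-1/d}$. If instead all have reward $\frac14+\frac12x_1$, or all have reward $\frac34-\frac12x_1$, the first-round losses in the two instances sum to $1/2$. This gives the term $T^{-1}$. \qed

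\subsection{Proof of Theorem~\ref{thm:trade}}

Let $a=\mathsf A(\pi)$, $h=\delta=16a$ and $w=16h^{\beta/d}$. By Theorem~\ref{thm:low}, $a>0$ and $\mathsf W(\pi)\gtrsim1/T$. If $w>1$, then $a\gtrsim1$ and $\Gamma(a)\lesssim1/T$, so the claim holds. Assume $w\le1$. Then $N\ge4^dh^{\beta-d}\ge4$.

\paragraph{The plateau must be searched.} Under $\mathbb P_0$, let every user have reward $f_0$. Under $\mathbb P_Q$, let every user have reward $f_\omega$ with only $Q$ active. Under $\mathbb P_Q$, each selection outside $Q$ loses at least $h/4=4a$, so $\E_Qn_Q\ge\frac34sT$. On the other hand, $N^{-1}\sum_Q\E_0n_Q\le\frac14sT$. The total variation distance between $\mathbb P_0$ and $\mathbb P_Q$ is thus at least $1/2$ on average over $Q$. By Pinsker's inequality,
\[
\frac N2\le\sum_Q\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_Q)\lesssim h^2\sum_Q\E_0n_Q.
\]
Hence there is a user $i$ whose number $Y$ of selections in $[w/2,w]^d$ satisfies $\E_0Y\gtrsim a^{-D}/s$.

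\paragraph{The search can harm that user undetected.} Let $\Delta=c\min\{w,(T\log(eT))^{-1/2}\}$ with $c$ small. Obtain $\mathbb P'$ from $\mathbb P_0$ by changing only the reward of user $i$, to
\[
f_0(x)-\Delta\min\{1,2\|x\|/w\}.
\]
This is a $1$-Lipschitz, strictly decreasing function of $\|x\|$, everywhere at least as steep as $f_0$. It has the same ranking as $f_0$ and obeys the same anti-concentration bound, so the instance is in $\mathcal F$. Each selection counted by $Y$ now loses at least $\Delta$.

The log-likelihood ratio $\Lambda=\log(d\mathbb P_0/d\mathbb P')$ is a sum of $T$ terms. Each is bounded by $C\Delta$ in absolute value and has conditional mean at most $C\Delta^2$ under $\mathbb P_0$. For small $c$, Azuma's inequality gives $\mathbb P_0(\Lambda>1)\le1/T$. Since $Y\le T$,
\[
\E'Y\ge e^{-1}\E_0[Y\mathbf 1\{\Lambda\le1\}]\ge e^{-1}(\E_0Y-1).
\]
Thus $T\,\mathsf W(\pi)\ge\Delta(\E_0Y-1)/e$. Combining this with $T\,\mathsf W(\pi)\gtrsim1\ge\Delta$ gives
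\[
\mathsf W(\pi)\gtrsim\frac{\Delta a^{-D}}{sT}\gtrsim\frac{\Gamma(a)}{\sqrt{\log(eT)}}.\qed
\]

\subsection{Proofs of Corollaries~\ref{cor:ind} and~\ref{cor:front}}

The claim on $\mathsf A$ follows from Theorem~\ref{thm:up} with $a=\varepsilon_0\vee\rho_s$ and Theorem~\ref{thm:low} with $k=s$.

The number $(s^{\beta/2}T)^{-1/D}$ is the geometric mean of $T^{-1/2}$ and $(sT)^{-\beta/(2d)}$ with weights $(2-\beta)/D$ and $d/D$. This gives the two cases for $\rho_1$, and shows that $\rho_1\ge T^{-1/2}$ in the first.

The lower bound on $\mathsf W$ is Theorem~\ref{thm:low} with $k=1$. For the upper bound, take $a=\varepsilon_0\vee\rho_1$ in Theorem~\ref{thm:up}. It suffices to show $\Gamma(\rho_1)\le\rho_1$. In the first case, $\Gamma(\rho_1)\le T^{-1/2}\le\rho_1$. In the second, $sT=\rho_1^{-2d/\beta}$, so $\Gamma(\rho_1)\le\rho_1^{\,r}$ with
\[
r=\frac{2d}\beta+\frac\beta d-D=1+\Big(\frac d\beta+\frac\beta d-2\Big)+(1-\beta)\Big(\frac d\beta-1\Big)\ge1.
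\]

Corollary~\ref{cor:front} follows from Theorems~\ref{thm:up}--\ref{thm:trade}, because $\Gamma$ is nonincreasing and $\Gamma(\lambda a)\ge\lambda^{-D}\Gamma(a)$ for $\lambda\ge1$. \qed

\end{document}
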